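# The Cost of Certifying Hardness by Masking

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gopalan, Prabhakaran and Tankala (2026) certify that a $k$-valued label is hard to predict by exhibiting a high-fidelity *masking channel*, whose output is $\varepsilon$-indistinguishable from uniform. They start from a fidelity function and derive a loss. We start from a $[0,1]$-valued loss, allow every fidelity function, and ask how small $\varepsilon$ must be before fidelity determines the optimal loss up to a small additive constant. For pseudoentropy, a constant $\varepsilon$ suffices for every loss. For masking, we prove three tight bounds:

- Over all losses, the worst case is $\varepsilon=\Theta(1/\sqrt k)$. The symmetry between masking and pseudoentropy therefore fails by a factor exponential in the length of the label.
- Over losses that treat the labels symmetrically, the worst case is $\varepsilon=\Theta(1/\log\log k)$.
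- For the 0-1 loss, a constant $\varepsilon$ suffices. Fidelity functions that are invariant under relabeling, including the monotone ones, need $\varepsilon=\Theta(1/k)$.

The first two lower bounds hold for every output alphabet, and the matching upper bounds use alphabets of size $O(k)$ and $\mathrm{poly}(k)$. Each upper bound is achieved by one channel that serves the whole class of losses.

## 1 Introduction

Suppose that a label $\mathbf y\in[k]$ is hard to predict from features $\mathbf x$, as measured by a loss of our choosing. Must there be a masking channel that proves it?

For Boolean labels and the 0-1 loss, the hardcore lemma [Imp95, Hol05] says yes. This reading of the lemma is due to Gopalan, Prabhakaran and Tankala [GPT26], who develop it into a general theory. We recall their definitions, letting the noisy label lie in any finite set $\Omega$. Their square channels are the case $\Omega=[k]$. A larger $\Omega$ fits their setting after adding labels of probability zero. We identify labels with standard basis vectors and write $u$ for the uniform distribution on $\Omega$.

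**Definition 1.1 (Masking and Fidelity [GPT26]).** Let $\mathcal D$ be a distribution of $(\mathbf x,\mathbf y)\in\mathcal X\times[k]$, with $\mathcal X$ finite. A *channel* $W$ assigns a distribution $W(x)y\in\Delta(\Omega)$ to each pair $(x,y)$. The advantage of a *test* $t:\mathcal X\to[-1,1]^\Omega$ is
$$\mathrm{adv}_{\mathcal D}(W,t)=\mathbb E\langle t(\mathbf x),\,W(\mathbf x)\mathbf y-u\rangle .$$
The channel is *$(\mathcal T,\varepsilon)$-masking* if $|\mathrm{adv}_{\mathcal D}(W,t)|\le\varepsilon$ for all $t\in\mathcal T$. We write $\mathrm{err}_{\mathcal D}(W)$ for the largest advantage of any test. A *fidelity function* is a map $h:[k]\times\Delta(\Omega)\to\mathbb R\cup\{-\infty\}$ that is closed, proper and concave in its second input. The fidelity of $W$ is $\mathbb E\,h(\mathbf y,W(\mathbf x)\mathbf y)$.

**Starting From the Loss.** Theorem 1.9 of [GPT26] equates the best fidelity of a masking channel with a regularized optimum of the loss conjugate to $h$. To reach a loss that is fixed in advance, the authors treat the conjugate as a surrogate. For the 0-1 loss with $k\ge3$, their two masking certificates have surrogate factors $0$ and $4/k$. This leaves open whether better fidelity functions exist, for this loss or any other.

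There is reason to expect that they do. The authors observe a symmetry between masking and pseudoentropy, and pseudoentropy handles every bounded loss. Throughout, a *loss* is a function $\ell:[k]\times\mathcal A\to[0,1]$ with $\mathcal A$ finite. Its entropy and its optimum are
$$H_\ell(p)=\min_{a\in\mathcal A}\langle p,\ell(\cdot,a)\rangle,\qquad \mathrm{opt}_\ell(\mathcal D)=\min_{c:\mathcal X\to\mathcal A}\mathbb E\,\ell(\mathbf y,c(\mathbf x)).$$
If the test $\ell(\cdot,c(x))$ distinguishes a model $p:\mathcal X\to\Delta_k$ from the labels with advantage at most $\varepsilon$, then
$$\mathbb E\,H_\ell(p(\mathbf x))\le\mathbb E\,\ell(\mathbf y,c(\mathbf x))+\varepsilon. \tag{1}$$
Moreover, the true conditional distribution has average entropy exactly $\mathrm{opt}_\ell(\mathcal D)$. We ask for the same two properties from masking, with $B\varepsilon$ in place of $\varepsilon$.

**Definition 1.2 (Masking Cost).** A fidelity function $h$ *$(B,\gamma)$-certifies* $\ell$ if the following hold for every $\mathcal D$:

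- **(Soundness)** Every channel $W$ has fidelity at most $\mathrm{opt}_\ell(\mathcal D)+B\cdot\mathrm{err}_{\mathcal D}(W)$.
- **(Completeness)** Some $W$ with $\mathrm{err}_{\mathcal D}(W)=0$ has fidelity at least $\mathrm{opt}_\ell(\mathcal D)-\gamma$.

We let $\mathrm{cost}_\gamma(\ell)$ be the infimum of such $B\ge0$ over all $\Omega$ and $h$.

A certificate is thus informative when $\varepsilon\ll1/B$. This matters because the universal channels of [GPT26] take $O(\log(k)/\varepsilon^2)$ updates to build.

The definition uses unrestricted predictors and tests. Any theorem about arbitrary classes must cover this case, so it is enough for lower bounds. Our upper bounds hold for arbitrary classes as well. Random labels are only a convenience: one can append $\mathbf y$ to $\mathbf x$ and have all predictors and tests ignore it.

**Our Contributions.** For a small constant $\gamma>0$, we show:

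1. **(Sections 1.1 and 4)** The largest cost of a loss is $\Theta(\sqrt k)$. For a broad family of losses, the cost is characterized by an approximate nuclear norm.
2. **(Sections 1.2 and 5)** The largest cost of a symmetric loss is $\Theta(\log\log k)$.
3. **(Sections 1.3 and 6)** The 0-1 loss has cost $O(1)$, but cost $\Theta(k)$ for invariant fidelity functions.
4. **(Sections 1.4 and 7)** Each upper bound gives a universal masking channel against any class of tests.

### 1.1 General Losses

Our main lower bounds exhibit an easy distribution that can be masked as faithfully as a hard one, however fidelity is measured.

**Definition 1.3 (Imitation).** We say that $\mathcal D_{\rm easy}$ *$\delta$-imitates* $\mathcal D_{\rm hard}$ if, for every $\Omega$ and every channel $W$, there is a channel $V$ such that

- the law of $(\mathbf y,V(\mathbf x)\mathbf y)$ under $\mathcal D_{\rm easy}$ equals the law of $(\mathbf y,W(\mathbf x)\mathbf y)$ under $\mathcal D_{\rm hard}$, and
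- $\mathrm{err}_{\mathcal D_{\rm easy}}(V)\le\mathrm{err}_{\mathcal D_{\rm hard}}(W)+\delta$.

The two channels then have equal fidelity for every $h$, concave or not. Completeness on $\mathcal D_{\rm hard}$ and soundness on $\mathcal D_{\rm easy}$ give
$$\delta\cdot\mathrm{cost}_\gamma(\ell)\ \ge\ \mathrm{opt}_\ell(\mathcal D_{\rm hard})-\mathrm{opt}_\ell(\mathcal D_{\rm easy})-\gamma. \tag{2}$$

**Theorem 1.4 (General Losses).** Let $k\ge2$ and $n=\lfloor k/2\rfloor$.

(a) There is a loss for which a distribution of optimum $0$ $(1/\sqrt n)$-imitates a distribution of optimum $1/2$. This loss has $\mathrm{cost}_\gamma\ge(1/2-\gamma)\sqrt n$.

(b) Every loss has $\mathrm{cost}_0\le2\sqrt k$, using $|\Omega|=200k$.

For $m$-bit labels, masking error $O(2^{-m/2})$ is therefore already too large to separate perfect prediction from random guessing. Remark 4.1 gives a version in which the tests are small circuits.

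The loss in part (a) belongs to a family whose cost we can characterize. Given a matrix $M\in[-1,1]^{J\times[n]}$, the *paired loss* has labels $(i,b)\in[n]\times\{\pm1\}$, actions $(j,\sigma)\in J\times\{\pm1\}$, and values
$$\ell_M\big((i,b),(j,\sigma)\big)=(1-\sigma bM_{j,i})/2 .$$
Let $\nu$ be the *nuclear norm*, whose unit ball is the convex hull of the rank-one sign matrices. Let $\nu_\gamma(M)$ be the least nuclear norm of a matrix that is entrywise within $\gamma$ of $M$.

**Theorem 1.5 (Paired Losses).** For all $M$ and $\gamma\ge0$,
$$\tfrac12\,\nu_{2\gamma}(M)\le\mathrm{cost}_\gamma(\ell_M)\le\nu_\gamma(M).$$

### 1.2 Symmetric Losses

Call $\ell$ *symmetric* if its set of loss vectors $\{\ell(\cdot,a):a\in\mathcal A\}$ is closed under permuting coordinates. Examples are the 0-1 loss, list prediction with any list size, and the normalized Brier loss on a symmetric grid. These losses are far cheaper than general ones, but their cost is still unbounded.

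The extremal example is the *two-list loss*. An action is a pair of lists $S,S'\subseteq[k]$ with $|S|\cdot|S'|\le k$, and the loss is the fraction of the two lists that miss $y$.

**Theorem 1.6 (Symmetric Losses).** For all sufficiently large $k$:

(a) For the two-list loss, a distribution of optimum at most $0.25$ $O(1/\log\log k)$-imitates a distribution of optimum at least $0.45$. Hence $\mathrm{cost}_\gamma=\Omega(\log\log k)$ for each fixed $\gamma<1/5$.

(b) For $0<\gamma\le1/2$, every symmetric loss has $\mathrm{cost}_\gamma\le6/\gamma+O(\log\log k)$, using $|\Omega|=O(k^4/\gamma^4)$.

To see where $\log\log k$ comes from, view an action as the nested family of its sublevel sets. Symmetry means that only the sizes of these lists are constrained. One part of our noisy label is a hash function that lets a test detect whether $y$ is on a list. It works for all list sizes at once, at a cost independent of $k$. What remains is to compare the size of the list with the number of plausible labels. There are $\log k$ scales of size, and comparing two numbers from a range of length $n$ has nuclear norm $\Theta(\log n)$. Part (a) shows that no channel avoids this comparison.

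### 1.3 The 0-1 Loss

Call $h$ *invariant* if $\Omega=[k]$ and $h(\pi y,\pi z)=h(y,z)$ for every permutation $\pi$. The monotone and monotone mixing fidelity functions of [GPT26] are invariant. They include those behind the surrogate factors $0$ and $4/k$. We show that invariance forces a loss of order $k$, and that dropping it removes the loss.

**Theorem 1.7 (0-1 Loss).** Let $k\ge2$.

(a) Some fidelity function with $\Omega=[k]$ $(242,0)$-certifies the 0-1 loss.

(b) An invariant fidelity function that $(B,\gamma)$-certifies the 0-1 loss has $B\ge(1/2-\gamma)k/2$. Some invariant fidelity function achieves $B=k$ and $\gamma=0$.

### 1.4 Universal Channels for Arbitrary Classes

Theorem 1.20 of [GPT26] gives one *model* for a family of fidelity functions. It gives one *channel* when they are all monotone or all monotone mixing. Our constructions give one channel for all bounded losses, with a suitable fidelity function for each. Let $a_\ell(p)$ be an action attaining $H_\ell(p)$.

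**Theorem 1.8 (Universal Channels).** Let $\mathcal L$ be a family of losses covered by Theorem 1.4(b), 1.6(b) or 1.7(a), and let $\Omega,B,\gamma$ be the corresponding parameters. Each $\ell\in\mathcal L$ has a fidelity function $h_\ell$ and an encoding $\varphi_\ell:\mathcal A\to[-1,1]^\Omega$ with the following property.

For every $\mathcal D$, every family of tests $\mathcal T$, and every $\varepsilon>0$, there is a model $p$ built by $O(\log(k)/\varepsilon^2)$ multiplicative updates, and a single $(\mathcal T,\varepsilon)$-masking channel $W$ depending on $x$ only through $p(x)$, such that for all $\ell\in\mathcal L$:

(a) **(Hardness $\ge$ Fidelity)** If $\varphi_\ell\circ c\in\mathcal T$, then $\mathbb E\,\ell(\mathbf y,c(\mathbf x))\ge\mathbb E\,h_\ell(\mathbf y,W(\mathbf x)\mathbf y)-B\varepsilon$.

(b) **(Hardness $\le$ Fidelity)** $\mathbb E\,\ell(\mathbf y,a_\ell(p(\mathbf x)))\le\mathbb E\,h_\ell(\mathbf y,W(\mathbf x)\mathbf y)+\gamma+\varepsilon$.

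Each update evaluates one test or one best response $a_\ell$. As in [GPT26], complexity is measured relative to these functions.

We leave open whether Theorems 1.4(b) and 1.6(b) hold with $|\Omega|$ exactly $k$. The lower bounds apply to that case unchanged.

### 1.5 Related Work

**Pseudoentropy.** Vadhan and Zheng [VZ12] and Hu and Vadhan [HV25] characterize hardness by pseudoentropy, and (1) is the easy direction of their results. The lower bounds of [HV25] concern the circuit size of the model. Ours concern what a certificate can prove, and they apply to channels of unlimited complexity.

**Factorization Norms.** Approximate nuclear norms are a standard tool in communication complexity [LS09]. The closest precedent for Theorem 1.5 is the work of Edmonds, Nikolov and Ullman [ENU20]. They characterize sample complexity under non-interactive local privacy by the approximate $\gamma_2$ norm, which agrees with $\nu_\gamma$ up to a constant factor. Our Lemma 3.4 is a recentered factorization mechanism, and we follow them in turning a dual witness into hard distributions.

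Masking channels need not be private, however, and the nuclear norm does not govern them in general. The loss for lists of size $k/2$ has approximate nuclear norm $\Omega(\sqrt k)$, yet Theorem 1.6(b) applies to it.

**Greater-Than.** The Hilbert-type matrix in Theorem 1.6(a) is adapted from Srinivasan and Yehudayoff's analysis of the discrepancy of greater-than [SY23], which builds on Kwapień and Pełczyński [KP70]. The Fourier estimate in the upper bound is the usual method for Toeplitz Schur multipliers [Ben77].

**Hashing and Codes.** Our hash channel draws on min-wise hashing [Bro97] and on isolation by pairwise independence [VV86]. Theorem 1.7(a) is in the spirit of error-correcting output codes [DB95] and Hadamard response [ASZ19]. The parity example uses the Parseval argument familiar from hardcore bits [GL89].

### 1.6 AI Methodology

The results and text of this paper were produced by an AI model. The proofs have not been refereed or formally verified.

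## 2 Preliminaries

### 2.1 Matrix Norms

For a matrix $Q$, let $\|Q\|_1=\sum_{j,i}|Q_{j,i}|$. Let $\|Q\|_{\infty\to1}$ be the maximum of $r^\top Qv$ over vectors $r,v$ with entries in $[-1,1]$. This is the norm dual to $\nu$. Note that $\nu(rv^\top)\le1$ for all such $r,v$.

**Definition 2.1 (Factorization).** A *$\beta$-factorization* of a matrix $M$ over $\Omega$ consists of functions $R_a,A_y:\Omega\to[-1,1]$ such that all $A_y$ have the same mean and
$$M_{a,y}=\beta\cdot\mathbb E_{\omega\sim u}[R_a(\omega)A_y(\omega)].$$

By Lemma A.1, a $\beta$-factorization exists whenever $\beta>\nu(M)$.

### 2.2 Outcome Indistinguishability

**Theorem 2.2 ([DLLT23], as stated in [GPT26, Theorem 2.18], with $\varepsilon$ rescaled).** For every $\mathcal D$, every family $\mathcal F$ of functions $\Delta_k\times\mathcal X\to[-1,1]^k$, and every $\varepsilon>0$, there is a model $p:\mathcal X\to\Delta_k$ with
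$$\big|\mathbb E\langle f(p(\mathbf x),\mathbf x),\ \mathbf y-p(\mathbf x)\rangle\big|\le\varepsilon\quad\text{for all }f\in\mathcal F.$$
It is obtained from the uniform model by $O(\log(k)/\varepsilon^2)$ multiplicative updates, each using one function in $\pm\mathcal F$. In particular, every $p(x)$ has full support.

## 3 A General Framework

We develop one tool for lower bounds and one for upper bounds. Routine estimates are deferred to Appendix A.

### 3.1 Building Imitations

**Lemma 3.1 (Transfer).** Let $P_{i,b}$, for $i\in[n]$ and $b\in\{\pm1\}$, be distributions on $[k]$ with disjoint supports. Let $Q\in\mathbb R^{J\times[n]}$ have $\|Q\|_1=1$ and all column sums zero. Draw $(\mathbf j,\mathbf i)$ with probabilities $|Q_{j,i}|$, set $\mathbf b=\mathrm{sign}(Q_{\mathbf j,\mathbf i})$, and draw $\mathbf y\sim P_{\mathbf i,\mathbf b}$. Let $\mathcal D_{\rm hard}$ be the law of $(\mathbf i,\mathbf y)$ and $\mathcal D_{\rm easy}$ the law of $(\mathbf j,\mathbf y)$.

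Then $\mathbf b$ is uniform given $\mathbf i$, and $\mathcal D_{\rm easy}$ $\|Q\|_{\infty\to1}$-imitates $\mathcal D_{\rm hard}$.

*Proof.* The first claim restates that the columns sum to zero.

Because the supports are disjoint, $\mathbf i=i(\mathbf y)$ is a function of the label. Given $W$, define $V(j)y=W(i(y))y$. The two laws in Definition 1.3 then agree.

Let $t(j,\omega)$ be a test for $\mathcal D_{\rm easy}$. Define
$$t_b(i,\omega)=\mathbb E[t(\mathbf j,\omega)\mid\mathbf i=i,\mathbf b=b],\qquad t'(i,\omega)=\max_{b}\,t_b(i,\omega).$$
Then $t'$ is a test for $\mathcal D_{\rm hard}$. Let $\tilde{\mathbf y}\sim W(\mathbf i)\mathbf y$, and let $\boldsymbol\omega\sim u$ be independent of everything else. Given $(\mathbf i,\mathbf b)$, the noisy label $\tilde{\mathbf y}$ is independent of $\mathbf j$. Therefore
$$\begin{aligned}
\mathrm{adv}_{\mathcal D_{\rm easy}}(V,t)&=\mathbb E\,t_{\mathbf b}(\mathbf i,\tilde{\mathbf y})-\mathbb E\,t_{\mathbf b}(\mathbf i,\boldsymbol\omega)\\
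&\le\mathbb E\,t'(\mathbf i,\tilde{\mathbf y})-\mathbb E\,t_{\mathbf b}(\mathbf i,\boldsymbol\omega)\\
&=\mathrm{adv}_{\mathcal D_{\rm hard}}(W,t')+\tfrac12\,\mathbb E\big|t_{+}(\mathbf i,\boldsymbol\omega)-t_{-}(\mathbf i,\boldsymbol\omega)\big|.
\end{aligned}$$
The last step uses that $\mathbf b$ is uniform given $\mathbf i$. For each fixed $\omega$,
$$\tfrac12\,\mathbb E\big|t_{+}(\mathbf i,\omega)-t_{-}(\mathbf i,\omega)\big|=\sum_i\Big|\sum_jQ_{j,i}\,t(j,\omega)\Big|\le\|Q\|_{\infty\to1}.$$
Maximizing over $t$ completes the proof. ∎

### 3.2 Building Fidelity Functions

For upper bounds we design the channel first and derive the fidelity function from it. The idea is to charge each action a penalty that cancels the benefit of knowing the label.

**Definition 3.2 (Response).** A *response* $\widehat W$ assigns to each $p\in\Delta_k$ a column-stochastic $\Omega\times[k]$ matrix with $\widehat W(p)p=u$. It *$(B,\gamma)$-serves* $\ell$ if there is an encoding $\varphi:\mathcal A\to[-1,1]^\Omega$ such that
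$$\ell(y,a)+B\langle\varphi(a),\widehat W(p)y-u\rangle\ \ge\ H_\ell(p)-\gamma \tag{3}$$
for all $p$, all $y$ in the support of $p$, and all $a$.

**Lemma 3.3.** If $\widehat W$ $(B,\gamma)$-serves $\ell$, then $\ell$ is $(B,\gamma)$-certified by
$$h_\ell(y,z)=\min_{a\in\mathcal A}\ \ell(y,a)+B\langle\varphi(a),z-u\rangle .$$

*Proof.* A minimum of finitely many affine functions is a valid fidelity function. For any predictor $c$ and channel $W$, choosing $a=c(\mathbf x)$ gives
$$\mathbb E\,h_\ell(\mathbf y,W(\mathbf x)\mathbf y)\le\mathbb E\,\ell(\mathbf y,c(\mathbf x))+B\cdot\mathrm{adv}_{\mathcal D}(W,\varphi\circ c), \tag{4}$$
which implies soundness.

For completeness, let $p^*(x)$ be the conditional law of $\mathbf y$ and take $W=\widehat W\circ p^*$. Its error is zero. By (3), its fidelity is at least $\mathbb E\,H_\ell(p^*(\mathbf x))-\gamma=\mathrm{opt}_\ell(\mathcal D)-\gamma$. ∎

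**Lemma 3.4 (Linear Response).** Given a $\beta$-factorization of $M$, define
$$\big(Z(p)y\big)(\omega)=u(\omega)\Big(1+\tfrac12A_y(\omega)-\tfrac12\sum_ip_iA_i(\omega)\Big).$$
Then $Z$ is a response, and
$$2\beta\,\langle R_a,\ Z(p)y-u\rangle=M_{a,y}-(Mp)_a .$$

*Proof.* The entries are nonnegative because $|A_i|\le1$. They sum to one because the $A_i$ have equal means. Averaging over $y\sim p$ gives $u$. The last identity follows directly from Definition 2.1. ∎

## 4 General Losses

We first prove the bound $\Theta(\sqrt k)$, and then the characterization for paired losses.

*Proof of Theorem 1.4.* (a) Identify $[n]$ with a set of distinct strings in $\{0,1\}^m$. Take the paired loss of the matrix $M_{r,i}=(-1)^{\langle r,i\rangle}$, where $r\in\{0,1\}^m$. If $k$ is odd, add one label that is never used.

Apply Lemma 3.1 with $P_{i,b}$ the point mass at $(i,b)$ and
$$Q_{(r,\sigma),i}=\frac{\sigma(-1)^{\langle r,i\rangle}}{n\,2^{m+1}} .$$
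Under $\mathcal D_{\rm hard}$ the sign $\mathbf b$ is uniform given the features, so every predictor has loss $1/2$. Under $\mathcal D_{\rm easy}$ the features $(r,\sigma)$ are themselves an action of loss $0$. By Cauchy–Schwarz and orthogonality of characters,
$$\|Q\|_{\infty\to1}=\max_{v\in[-1,1]^n}\frac1n\,\mathbb E_r\Big|\sum_iv_i(-1)^{\langle r,i\rangle}\Big|\le\frac1{\sqrt n}.$$
The cost bound follows from (2).

(b) Lemma A.2 gives mean-zero functions $A_1,\dots,A_k:\Omega\to\{\pm1\}$, with $|\Omega|=200k$, that extend to a $\sqrt k$-factorization of every matrix with $k$ columns and entries in $[-1/2,1/2]$. Apply this to $M_{a,y}=1/2-\ell(y,a)$. By Lemma 3.4,
$$\ell(y,a)+2\sqrt k\,\langle R_a,Z(p)y-u\rangle=\tfrac12-(Mp)_a=\langle p,\ell(\cdot,a)\rangle\ge H_\ell(p).$$
The response $Z$ depends only on the $A_y$, so it $(2\sqrt k,0)$-serves every loss. Lemma 3.3 finishes the proof. ∎

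**Remark 4.1 (Small Circuits).** Requiring only computational masking does not avoid the obstruction in part (a). Let $n=2^m$, and let $t$ be a Boolean circuit of size $s$ that reads the features and the noisy label. In the proof of Lemma 3.1,
$$t_b(i,\omega)=\mathbb E_r\,t\big((r,\,b(-1)^{\langle r,i\rangle}),\ \omega\big).$$
Estimate both averages from $O(1/\delta^2)$ samples, and output a sign whose mean is the larger estimate. The mean of this randomized circuit is within $\delta/2$ of $t'$ on every input. Fixing its coins, we obtain the following. If $W$ is $\varepsilon$-masking on $\mathcal D_{\rm hard}$ against size $O((s+m)/\delta^2)$, then $V$ is $(\varepsilon+\delta+2^{-m/2})$-masking on $\mathcal D_{\rm easy}$ against size $s$.

*Proof of Theorem 1.5.* For the lower bound, suppose that some $h$ $(B,\gamma)$-certifies $\ell_M$. Take any $Q$ with $\|Q\|_1=1$ and define $Q'_{(j,\sigma),i}=\sigma Q_{j,i}/2$. The columns of $Q'$ sum to zero, and both of its norms equal those of $Q$.

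Apply Lemma 3.1 to $Q'$ with point masses. The hard distribution has optimum $1/2$. On the easy distribution, playing the features as the action has loss $(1-\langle Q,M\rangle)/2$. By (2) and homogeneity,
$$\langle Q,M\rangle\le2\gamma\|Q\|_1+2B\|Q\|_{\infty\to1}\quad\text{for all }Q.$$
The right side is the support function of the compact convex set
$$\{E+M':\ \max_{j,i}|E_{j,i}|\le2\gamma,\ \nu(M')\le2B\}.$$
So $M$ lies in this set, and $\nu_{2\gamma}(M)\le2B$.

For the upper bound, let $M'$ attain $\nu_\gamma(M)$ and set $N_{(j,\sigma),(i,b)}=\sigma bM'_{j,i}/2$. Then $\nu(N)\le\nu(M')/2$, and $N_{a,y}$ is within $\gamma/2$ of $1/2-\ell_M(y,a)$. For any $\beta>\nu(M')/2$, apply Lemma 3.4 to a $\beta$-factorization of $N$:
$$\ell_M(y,a)+2\beta\langle R_a,Z(p)y-u\rangle=\ell_M(y,a)+N_{a,y}-(Np)_a\ge\langle p,\ell_M(\cdot,a)\rangle-\gamma .$$
Lemma 3.3 gives $\mathrm{cost}_\gamma(\ell_M)\le2\beta$. ∎

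## 5 Symmetric Losses

### 5.1 The Lower Bound

We encode a comparison of two numbers in the sizes of sets of labels.

*Proof of Theorem 1.6(a).* Let $K=50$, and let $n$ be the largest integer with $16K^{2n}\le k$. Thus $n=\Theta(\log k)$. For $i\in[n]$, choose disjoint blocks of labels with
$$|T_{i,+}|=K^i,\qquad |T_{i,-}|=\Big\lfloor\frac{k}{4K^{i-1}}\Big\rfloor\ge\frac{k}{8K^{i-1}} .$$
They fit in $[k]$, since their total size is at most $2K^n+3k/8\le k$. Let $P_{i,b}$ be uniform on $T_{i,b}$.

For $j\in\{1-n,\dots,2n-1\}$ and $i\in[n]$, let
$$Q_{j,i}\ \propto\ \frac{\mathbf 1[-n\le j-i<n]}{j-i+1/2}, \tag{5}$$
normalized so that $\|Q\|_1=1$. Each column sums to zero, and a nonzero entry is positive exactly when $i\le j$. Lemma A.3 gives $\|Q\|_{\infty\to1}=O(1/\log n)$. So Lemma 3.1 gives the required imitation, and it remains to bound the two optima.

*The easy distribution.* Given the features $j$, clip $j$ to $\{0,\dots,n\}$. This does not change whether $i\le j$ for any $i\in[n]$. Play
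$$S=\bigcup_{i\le j}T_{i,+},\qquad S'=\bigcup_{i\le n}T_{i,+}\ \cup\ \bigcup_{i>j}T_{i,-}.$$
This action is legal, because $|S|\le2K^j$ and
$$|S'|\le2K^n+\frac{3k}{8K^j}\le\frac{k}{2K^j}.$$
When $\mathbf b=+1$ the label is on both lists, and when $\mathbf b=-1$ it is on $S'$. Since $\mathbf b$ is uniform, the expected loss is at most $1/4$.

*The hard distribution.* Given the features $i$, the label has law $(P_{i,+}+P_{i,-})/2$. Take a legal action with $|S|\le|S'|$, so that $|S|\le\sqrt k$. Then
$$P_{i,+}(S)\,P_{i,-}(S')\le\frac{k}{|T_{i,+}||T_{i,-}|}\le\frac8K,\qquad P_{i,-}(S)\le\frac{8K^{n-1}}{\sqrt k}\le\frac2K .$$
Two numbers in $[0,1]$ sum to at most one plus their product, so $P_{i,+}(S)+P_{i,-}(S')\le1+8/K$. Also $P_{i,+}(S')\le1$. The expected loss is one minus the average of these four probabilities. It is therefore at least $1-(2+10/K)/4=0.45$.

The cost bound follows from (2). ∎

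### 5.2 The Upper Bound

For $L,\rho\in[k]$, let
$$G_{L,\rho}=\min(1,L/\rho).$$
This is the best success probability of a list of size $L$ when the label is uniform on $\rho$ values. We first mask such uniform distributions, using tests that do not depend on $\rho$.

**Lemma 5.1 (Hash Channel).** Let $0<\eta\le1/4$. There is a set $\Omega_1$ of size $O(k^2/\eta^4)$, with uniform distribution $u_1$, an event $E_S\subseteq\Omega_1$ for each nonempty $S\subseteq[k]$, and a distribution $z_{T,y}$ on $\Omega_1$ for each $y\in T\subseteq[k]$, such that:

(i) the average of $z_{T,y}$ over $y\in T$ is $u_1$;

(ii) $\dfrac2\eta\big(z_{T,y}(E_S)-u_1(E_S)\big)\ge\mathbf 1[y\in S]-G_{|S|,|T|}-3\eta$.

*Proof.* Choose a prime $q$ between $k/\eta^2$ and $2k/\eta^2$. Let $\Omega_1$ be the set of affine maps $\omega:\mathbb F_q\to\mathbb F_q$. The values $\omega(1),\dots,\omega(k)$, read as integers in $\{0,\dots,q-1\}$, are uniform and pairwise independent. Set $N_L=\lfloor\eta q/L\rfloor$. Since $1/q\le\eta^2/L$ for $L\le k$,
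$$(1-\eta)\frac\eta L\le\Pr[\omega(i)<N_L]\le\frac\eta L .$$
Let $E_S$ be the event that $\omega(j)<N_{|S|}$ for some $j\in S$.

Fix $T$ of size $\rho$. For $i\in T$, let $F_i$ be the event $\omega(i)<N_\rho$. Let $U_i$ be the event that $i$ is the only element of $T$ for which this happens. The events $U_i$ are disjoint. Pairwise independence and a union bound give
$$\Pr[U_i\mid F_i]\ge1-\eta,\qquad\text{hence}\qquad\Pr[U_i]\ge(1-\eta)^2\frac\eta\rho\ge\frac{\eta}{2\rho}.$$
Let $w_i$ be the uniform distribution on $U_i$, and let $\bar w$ be the average of $w_i$ over $i\in T$. Define
$$z_{T,y}=u_1+\frac\eta2\,(w_y-\bar w).$$
Disjointness and the bound on $\Pr[U_i]$ give $\bar w\le(2/\eta)u_1$ pointwise. So $z_{T,y}$ is a distribution, and (i) is immediate.

For (ii), let $L=|S|$ and $\kappa=\min(1,N_L/N_\rho)$. Given $F_i$, the event $\omega(i)<N_L$ has probability $\kappa$. Given $F_i$, the probability that $\omega(j)<N_L$ for some $j\in S\setminus\{i\}$ is at most $\eta$. Conditioning further on $U_i$ changes any probability by at most $\eta$. Thus
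$$\kappa\,\mathbf 1[i\in S]-\eta\ \le\ w_i(E_S)\ \le\ \kappa\,\mathbf 1[i\in S]+2\eta .$$
The left side of (ii) equals $w_y(E_S)-\bar w(E_S)$, so it is at least
$$\kappa\Big(\mathbf 1[y\in S]-\frac{|S\cap T|}{\rho}\Big)-3\eta .$$
If $L\le\rho$, then $\kappa=1$ and $|S\cap T|/\rho\le G_{L,\rho}$, which gives (ii). If $L>\rho$, then $G_{L,\rho}=1$, and the first term is at least $\kappa(\mathbf 1[y\in S]-1)\ge\mathbf 1[y\in S]-1$. This again gives (ii). ∎

A general $p$ is a mixture of uniform distributions of different sizes $\rho$. A second component of the channel will replace $G_{L,\rho}$ by its average over this mixture.

*Proof of Theorem 1.6(b).* Apply Lemma 5.1 with $\eta=\gamma/3$. By Lemmas A.4 and A.1, the matrix $G$ has a $\beta$-factorization $(R_L,A_\rho)$ with $\beta=2\nu(G)=O(\log\log k)$, over a set $\Omega_2$ of size $O(k^2)$. Let $Z$ be its linear response, with the sizes $\rho$ playing the role of labels. Set
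$$\Omega=\Omega_1\times\Omega_2,\qquad u=u_1\otimes u_2,\qquad B=2/\eta+2\beta .$$

*The response.* Given $p$, order the labels so that $p_{(1)}\ge\dots\ge p_{(k)}$, and put $p_{(k+1)}=0$. Let $T_\rho$ consist of the first $\rho$ labels, and let $\lambda_\rho=\rho\,(p_{(\rho)}-p_{(\rho+1)})$. Then $\lambda\in\Delta_k$. Drawing $\boldsymbol\rho\sim\lambda$ and then $\mathbf y$ uniformly from $T_{\boldsymbol\rho}$ yields $\mathbf y\sim p$. In particular,
$$p(T_L)=(G\lambda)_L. \tag{6}$$
For $y$ in the support of $p$, define
$$\widehat W(p)y=\mathbb E\big[z_{T_{\boldsymbol\rho},\,y}\otimes Z(\lambda)\boldsymbol\rho\ \big|\ \mathbf y=y\big].$$
Set the other columns to $u$. By Lemma 5.1(i), $\widehat W(p)p=u_1\otimes Z(\lambda)\lambda=u$. So $\widehat W$ is a response.

*Tests for lists.* Let $\tau_\emptyset=0$ and $T_0=\emptyset$. For nonempty $S$, let
$$\tau_S(\omega_1,\omega_2)=\frac1B\Big(\frac2\eta\,\mathbf 1[\omega_1\in E_S]+2\beta R_{|S|}(\omega_2)\Big)\in[-1,1].$$
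For $|S|=L$ and $y\in T_\rho$, Lemmas 5.1(ii) and 3.4 give
$$B\big\langle\tau_S,\ z_{T_\rho,y}\otimes Z(\lambda)\rho-u\big\rangle\ \ge\ \big(\mathbf 1[y\in S]-G_{L,\rho}-\gamma\big)+\big(G_{L,\rho}-(G\lambda)_L\big).$$
The terms involving $\rho$ cancel. Averaging over $\rho$ given $y$ and using (6), we get
$$B\langle\tau_S,\widehat W(p)y-u\rangle\ge\mathbf 1[y\in S]-p(T_{|S|})-\gamma. \tag{7}$$
This also holds for $S=\emptyset$.

*Tests for actions.* Let $\ell$ be symmetric and $a$ an action. Define
$$S_\theta=\{y:\ell(y,a)\le\theta\},\qquad\varphi(a)=\int_0^1\tau_{S_\theta}\,d\theta .$$
Since $\int_0^1\mathbf 1[y\in S_\theta]\,d\theta=1-\ell(y,a)$, integrating (7) gives
$$\ell(y,a)+B\langle\varphi(a),\widehat W(p)y-u\rangle\ \ge\ 1-\int_0^1p(T_{|S_\theta|})\,d\theta-\gamma .$$
By symmetry, some action $a'$ has the same loss values as $a$, arranged in nondecreasing order along our ordering of the labels. Its sublevel sets are exactly the sets $T_{|S_\theta|}$. The right side therefore equals $\langle p,\ell(\cdot,a')\rangle-\gamma$, which is at least $H_\ell(p)-\gamma$.

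Thus the single response $\widehat W$ $(B,\gamma)$-serves every symmetric loss, and Lemma 3.3 applies. ∎

## 6 The 0-1 Loss

For the upper bound we factor the identity matrix over exactly $k$ points. We use Rudin's theorem [Rud59] that there are signs $r_0,r_1,\dots$ with $|\sum_{j<N}r_jz^j|\le5\sqrt N$ for all $N$ and all $|z|=1$.

*Proof of Theorem 1.7.* (a) Identify the labels and $\Omega$ with $\mathbb Z_k$, and let $\zeta$ be a primitive $k$th root of unity. Define
$$f(d)=\frac1{\sqrt k}\sum_{j=0}^{k-1}r_{\min(j,k-j)}\,\zeta^{jd}.$$
The coefficients are invariant under $j\mapsto-j$, so $f$ is real. Splitting the sum at $k/2$ and applying Rudin's bound to each part gives $|f|\le(10\sqrt k+1)/\sqrt k\le11$. Orthogonality of characters gives
$$\mathbb E_\omega[f(\omega-a)f(\omega-y)]=\frac1k\sum_{j=0}^{k-1}\zeta^{j(y-a)}=\mathbf 1[a=y].$$
Set $R_y(\omega)=A_y(\omega)=f(\omega-y)/11$. These functions have equal means, so they form a $121$-factorization of the identity. By Lemma 3.4,
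$$\mathbf 1[a\ne y]+242\,\langle R_a,Z(p)y-u\rangle=1-p_a\ge1-\max_ip_i .$$
Now apply Lemma 3.3.

(b) Let $\mathbf x$ be a uniformly random two-element subset of $[k]$, and let $\mathbf y$ be uniform in $\mathbf x$. The optimum is $1/2$. Completeness gives a channel $W$ of error zero and fidelity at least $1/2-\gamma$. Its output $\tilde{\mathbf y}$ is uniform given $\mathbf x$, so
$$\theta:=\Pr[\tilde{\mathbf y}=\mathbf y]\le\Pr[\tilde{\mathbf y}\in\mathbf x]=2/k .$$
For an independent uniform permutation $\boldsymbol\pi$, define
$$Vy=\mathbb E[\boldsymbol\pi(W(\mathbf x)\mathbf y)\mid\boldsymbol\pi\mathbf y=y].$$
By invariance and Jensen's inequality, $V$ has fidelity at least $1/2-\gamma$ on uniform labels. The distribution $Vy$ puts mass $\theta$ on $y$ and spreads the rest evenly. Hence $\|Vy-u\|_1=2|\theta-1/k|\le2/k$.

Now use $V$ on the distribution in which the features equal a uniform label. The optimum is $0$ and the error is at most $2/k$. Soundness gives $1/2-\gamma\le2B/k$.

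For the matching bound, take $\widehat W(p)y=u+(y-p)/k$ and $\varphi(a)=e_a$. With $B=k$, the left side of (3) equals $1-p_a$. The fidelity function given by Lemma 3.3 is invariant. ∎

## 7 Universal Channels for Arbitrary Classes

Each upper bound above produced a single response for its whole class of losses. It remains to combine that response with a low-complexity model, following the method of [GPT26, Section 6].

*Proof of Theorem 1.8.* Let $\widehat W$ be the response, and take $\varphi_\ell$ and $h_\ell$ as in Lemma 3.3. Apply Theorem 2.2 to the functions
$$(z,x)\mapsto\widehat W(z)^\top t(x)\quad(t\in\mathcal T),\qquad(z,x)\mapsto\ell(\cdot,a_\ell(z))\quad(\ell\in\mathcal L).$$
All of them take values in $[-1,1]^k$. Let $p$ be the resulting model, and set $W=\widehat W\circ p$.

Since $\widehat W(z)z=u$, the first family of constraints says exactly that $W$ is $(\mathcal T,\varepsilon)$-masking. Part (a) then follows from (4). The second family gives
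$$\mathbb E\,\ell(\mathbf y,a_\ell(p(\mathbf x)))\le\mathbb E\,H_\ell(p(\mathbf x))+\varepsilon .$$
Because $p(x)$ has full support, (3) gives $H_\ell(p(x))\le h_\ell(y,W(x)y)+\gamma$ for all $x,y$. This proves part (b). ∎

## A Additional Calculations

**Lemma A.1.** If $M$ has $d$ entries and $\beta>\nu(M)$, then $M$ has a $\beta$-factorization over $2N$ points, where $N=\lceil(d+1)/(1-\nu(M)/\beta)\rceil$.

*Proof.* By Carathéodory's theorem, $M=\sum_j\alpha_jr_jv_j^\top$ with at most $d+1$ terms, where $r_j,v_j$ are sign vectors and the weights $\alpha_j>0$ sum to $\nu(M)$. Give term $j$ a group of $n_j=\lceil N\alpha_j/\beta\rceil$ points. The groups use at most $N\nu(M)/\beta+d+1\le N$ points.

On group $j$, set $A=v_j$ and $R=\frac{N\alpha_j}{\beta n_j}\,r_j$. Set both to zero on the rest of the $N$ points. Then $M_{a,y}=\beta\,\mathbb E[R_aA_y]$. Finally, add a copy of each point with $R$ and $A$ negated. This preserves the products and makes every mean zero. ∎

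The next lemma is a standard form of the embedding of $\ell_2^k$ into $\ell_1^{O(k)}$ [Kas77, Sch81].

**Lemma A.2.** There are mean-zero functions $A_1,\dots,A_k:\Omega\to\{\pm1\}$, with $|\Omega|=200k$, such that every $w\in[-1/2,1/2]^k$ can be written as $w_y=\sqrt k\,\mathbb E[RA_y]$ for some $R:\Omega\to[-1,1]$.

*Proof.* Draw $N=100k$ independent uniform vectors $\xi_j\in\{\pm1\}^k$. For a unit vector $v$, Khintchine's inequality gives $\mathbb E|\langle\xi_1,v\rangle|\ge1/\sqrt2$ [Sza76]. Let $\sigma_j$ be independent uniform signs. Symmetrization and the contraction principle [LT91] give
$$\mathbb E\sup_{\|v\|_2=1}\Big(\mathbb E|\langle\xi_1,v\rangle|-\frac1N\sum_j|\langle\xi_j,v\rangle|\Big)\le\frac2N\,\mathbb E\Big\|\sum_j\sigma_j\xi_j\Big\|_2\le2\sqrt{k/N}=0.2 .$$
So for some outcome, $\frac1N\sum_j|\langle\xi_j,v\rangle|\ge\|v\|_2/2$ for all $v$.

Let $A(\omega)$ run over the $2N$ vectors $\pm\xi_j$. The representable vectors $w$ form a compact convex set, whose support function is
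$$v\mapsto\sqrt k\,\mathbb E|\langle A(\omega),v\rangle|\ \ge\ \sqrt k\,\|v\|_2/2\ \ge\ \|v\|_1/2 .$$
This set therefore contains $[-1/2,1/2]^k$. ∎

**Lemma A.3.** For $n\ge2$, the matrix in (5) has $\|Q\|_{\infty\to1}=O(1/\log n)$.

*Proof.* The normalizing constant is
$$C=2n\sum_{d=0}^{n-1}\frac1{d+1/2}\ge2n\ln(2n+1).$$
The matrix $CQ$ is a submatrix of the convolution operator on $\ell_2(\mathbb Z)$ with kernel $\mathbf 1[-n\le d<n]/(d+1/2)$. The norm of this operator is the largest modulus of the kernel's Fourier transform. Pairing $d$ with $-d-1$ shows that it equals
$$4\sup_x\Big|\sum_{d=0}^{n-1}\frac{\sin((2d+1)x)}{2d+1}\Big|=4\sup_x\big|s_{2n}(x)-\tfrac12s_n(2x)\big|,\qquad s_N(x)=\sum_{m=1}^N\frac{\sin mx}{m}.$$
It is classical that $s_N(x)$ is bounded uniformly in $N$ and $x$. So $CQ$ has spectral norm $O(1)$. Since $Q$ has fewer than $3n$ rows and $n$ columns, $\|Q\|_{\infty\to1}=O(n)/C=O(1/\log n)$. ∎

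**Lemma A.4.** For $k\ge3$, the $k\times k$ matrix $G_{L,\rho}=\min(1,L/\rho)$ has $\nu(G)=O(\log\log k)$.

*Proof.* Let $\Lambda=\ln k$ and $P=3\Lambda$. Let $f$ be the continuous $P$-periodic function that equals $e^x$ on $[-\Lambda,0]$, equals $1$ on $[0,\Lambda]$, and equals $e^{\Lambda-x}$ on $[\Lambda,2\Lambda]$. Then $G_{L,\rho}=f(\ln L-\ln\rho)$.

Over one period, $f$ has total variation at most $2$, and $f'$ has total variation $4$, counting jumps. Integrating by parts once and twice shows that the Fourier coefficients of $f$ satisfy
$$|c_m|\le\min\Big(\frac1{\pi|m|},\ \frac{P}{\pi^2m^2}\Big)\quad\text{for }m\ne0 .$$
Also $|c_0|\le1$. Splitting the sum at $|m|=P$ gives $\sum_m|c_m|=O(\log P)$.

Writing $\psi_m=\arg c_m$, we have
$$G_{L,\rho}=\sum_m|c_m|\cos\Big(\psi_m+\frac{2\pi m\ln L}{P}-\frac{2\pi m\ln\rho}{P}\Big).$$
By the angle subtraction formula, each cosine is a sum of two rank-one matrices whose factors have entries in $[-1,1]$. Hence $\nu(G)\le2\sum_m|c_m|=O(\log\log k)$. ∎
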